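\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmax}{argmax}

\title{Short Proofs for Robust Multi-agent Counterfactual Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the guarantees behind robust multi-agent counterfactual prediction, a method of Peysakhovich, Kroer and Lerer for bounding the effect of a rule change from logged play. Our main subject is their theorem that any limit of revelation game fictitious play is a locally optimal $\epsilon$-equilibrium. We obtain both conclusions from one passage to the limit, taken along the rounds in which a fixed report is played. No error estimates are needed. We also prove their other two theorems directly. In particular, NP-hardness of the bounds follows from the pure coordination game, with no appeal to hardness theorems for Nash equilibria.
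\end{abstract}

\section{Introduction}

A market designer who is weighing a new rule usually has records of what people did under the old one, but no record of what they wanted. Structural estimation fills this gap by assuming that the recorded play was an equilibrium. The resulting prediction is only as reliable as that assumption.

\citet{pkl}, henceforth PKL, measure this reliability with an auxiliary \emph{revelation game}. Its best and worst $\epsilon$-equilibria give their robust multi-agent counterfactual prediction (RMAC) bounds. They prove that the game recovers the truth under the standard assumptions (Theorem~\ref{truth}), that the bounds are NP-hard to compute (Theorem~\ref{hard}), and that their algorithm, revelation game fictitious play (RFP), can converge only to a locally optimal $\epsilon$-equilibrium (Theorem~\ref{rfp}). We regard the last as the main theorem, since it justifies the method as it is actually run. PKL do not single one out, so we prove all three.

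PKL prove Theorem~\ref{rfp} by two separate contradictions. The first carries a payoff gap from the limit back to finite time through a seven-line estimate, with a tolerance that depends on the number of pure profiles. The second uses two slack constants and two time thresholds. We instead fix one report in the support of the limit and look only at the rounds in which it is played. The two inequalities that define the update hold in these rounds, and their limits are the two conclusions.

For Theorem~\ref{hard}, we replace two imported hardness theorems by two short reductions. For Theorem~\ref{truth} the gain is small. We keep the idea and roughly the length of PKL's proof, and arrange it to give existence together with uniqueness.

\subsection{Related Work}

The closest work is PKL, and we know of no other proofs of their theorems. The model, the algorithm and the three statements are theirs. Our numbering follows their April 2019 preprint.

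Fictitious play is due to \citet{brown}. Its limits are Nash equilibria \citep{fk,fl}, because an action that is eventually abandoned has limiting frequency zero. PKL extend that argument, and they also observe that a deviation with loss strictly below $\epsilon$ is eventually available. Our proof rests on the same two facts. Passing to the limit in an optimality inequality is the usual closed-graph step in the maximum theorem \citep{berge}. Our contribution is to show that this step replaces the rest of the proof.

Optimizing over Nash equilibria was shown to be hard by \citet{gz}, using cliques, and by \citet{cs}. PKL cite two theorems of the latter paper. The first is proved with a game that has four kinds of action, whose unwanted equilibria are excluded in stages. We avoid this by putting the whole instance into the analyst's objective and using the coordination game, whose equilibria are well known \citep[see][]{qs}. Our objective is modeled on the quadratic form of \citet{ms}, though we do not use their theorem. Our second reduction adapts Conitzer and Sandholm's set cover reduction, in which one player points to an unmet constraint and another is rewarded for meeting it. Giving these roles to different types removes their case analysis.

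\section{Bayesian Games}

Each player has a private type in $\Theta$, drawn independently from $\F$. In a game $\G$, player $i$ chooses $a_i\in\A$ and receives $u_i^{\G}(a_i,\theta_i,a_{-i})$. A strategy assigns a distribution over actions to each type.

\begin{defn}
A strategy profile is a Bayesian Nash equilibrium (BNE) if every action used by a type of positive probability maximizes that type's expected utility against the other players' strategies.
\end{defn}

Type and action sets are finite, as in PKL's proof of Theorem~\ref{rfp}. Appendix~\ref{infinite} treats infinite sets.

\section{The Revelation Game and Exact Counterfactuals}

An analyst observes actions $\D=(d_1,\dots,d_m)$, sampled independently from a population that uses a common strategy in a symmetric game $\G$. The aim is to predict play in a new game $\G'$ with action set $\A'$.

\begin{ass}[Equilibrium]
The logged play comes from a BNE of $\G$, and counterfactual play is a BNE of $\G'$.
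\end{ass}

\begin{ass}[Identification]
Equilibria of $\G$ under different type distributions have different action distributions.
\end{ass}

\begin{ass}[Uniqueness]
Under $\F$, the game $\G'$ has exactly one BNE.
\end{ass}

The revelation game has one \emph{data-player} $j$ for each observation. This player knows $(\theta_j,d_j)$ and submits a \emph{report} $x=(\hat\theta,\hat a)$ from $X=\Theta\times\A'$. When the others report according to $\sigma_{-j}$, the report has two regrets:
\begin{align*}
R_j^{\G}(\hat\theta)
 &=\max_{a\in\A}\E\,u^{\G}(a,\hat\theta,\D_{-j})-\E\,u^{\G}(d_j,\hat\theta,\D_{-j}),\\
R_j^{\G'}(x,\sigma_{-j})
 &=\max_{a\in\A'}\E\,u_j^{\G'}(a,\hat\theta,\hat a_{-j})-\E\,u_j^{\G'}(\hat a,\hat\theta,\hat a_{-j}).
\end{align*}
Here $\D_{-j}$ denotes opponents' actions drawn from the logged play. Data-player $j$ minimizes the loss
\begin{equation}\label{loss}
\Ls_j(x,\sigma_{-j})=\max\{R_j^{\G}(\hat\theta),\,R_j^{\G'}(x,\sigma_{-j})\}\ \ge 0.
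\end{equation}
As in PKL's formula, $\G'$ is played among the data-players. Any random matching is averaged into $u_j^{\G'}$, and Assumption 3 refers to this game. We identify strategies that give each type of positive probability the same distribution of reports.

PKL display the $\G'$-regret only against pure actions. Besides \eqref{loss}, one could extend their loss to random opponents by averaging it over $\hat a_{-j}$. We call this the \emph{ex post loss}. Theorems~\ref{hard} and~\ref{rfp} hold for both losses. Theorem~\ref{truth} needs \eqref{loss}, as Section~\ref{expost} shows.

\begin{thm}\label{truth}
Under Assumptions 1--3 the revelation game has exactly one BNE. In it, every data-player reports their true type and plays the equilibrium strategy of $\G'$.
\end{thm}

The proofs of all three theorems are in Appendix~\ref{proofs}.

\section{Robust Counterfactual Bounds}

From now on the data are fixed and $R_j^{\G}$ is computed from the sample. A strategy $\sigma_j$ is then a distribution on $X$, and data-players randomize independently. The analyst scores profiles of reports with a function $V$, which extends to mixed profiles by expectation.

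\begin{defn}
For $\epsilon\ge0$, a profile $\sigma$ is an $\epsilon$-BNE of the revelation game if\footnote{PKL's Definition 3 prints $\epsilon$ with the opposite sign, which no profile can satisfy when $\epsilon>0$. We use the usual sign.}
\[
\E_{x\sim\sigma_j}\Ls_j(x,\sigma_{-j})\le \Ls_j(y,\sigma_{-j})+\epsilon
\qquad\text{for all $j$ and all $y\in X$.}
\]
The pessimistic and optimistic $\epsilon$-RMAC bounds are the infimum and supremum of $V$ over these profiles.
\end{defn}

Replacing $V$ by $-V$ exchanges the two problems, so we treat only the pessimistic one.

\section{Computing Equilibria of the Revelation Game}

Call a type $\hat\theta$ \emph{feasible} for $j$ if $R_j^{\G}(\hat\theta)\le\epsilon$.

\begin{thm}\label{hard}
The following problems are NP-hard, already for $\epsilon=0$.
\begin{enumerate}
\item[(a)] Computing an RMAC bound, with two data points and one feasible type for each.
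\item[(b)] Deciding whether the revelation game has a pure equilibrium, with no objective, finitely many feasible types and a two-player $\G'$.
\end{enumerate}
\end{thm}

In (b), each data-player meets a uniformly random other data-player. PKL describe (b) as the problem with no objective function. Their proof makes this precise as existence of a pure equilibrium.

\subsection{Revelation Game Fictitious Play}

RFP starts from arbitrary reports $x_j^0$. Let $\bar\sigma_j^t$ be the empirical distribution of $x_j^0,\dots,x_j^t$. In round $t$, each data-player $j$ does the following.
\begin{enumerate}
\item Form the set of \emph{available} reports $C_j^t=\{x\in X:\Ls_j(x,\bar\sigma_{-j}^t)\le\epsilon\}$.
\item Choose $x_j^{t+1}$ to minimize $V(x,\bar\sigma_{-j}^t)$ over $x\in C_j^t$, breaking ties in any way.
\end{enumerate}

\begin{defn}
A run of RFP converges to $\sigma^*$ if it is defined for all $t$ and $\bar\sigma_j^t\to\sigma_j^*$ for every $j$.
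\end{defn}

\begin{defn}\label{local}
An $\epsilon$-BNE $\sigma^*$ is locally $V$-optimal if $V(\sigma^*)\le V(y,\sigma_{-j}^*)$ for every $j$ and every report $y$ with $\Ls_j(y,\sigma_{-j}^*)<\epsilon$.\footnote{PKL's Definition 6 prints the utility $-\Ls_j$ in this condition, while their explanation of it speaks of regret. We follow the explanation. With the printed sign the theorem is false (Section~\ref{boundary}).}
\end{defn}

\begin{thm}\label{rfp}
Let the losses $\Ls_j(x,\sigma_{-j})$ be any nonnegative functions that are continuous in $\sigma_{-j}$. Then the limit $\sigma^*$ of any convergent run of RFP is a locally $V$-optimal $\epsilon$-BNE. Moreover, every report in the support of $\sigma_j^*$ has loss at most $\epsilon$ against $\sigma_{-j}^*$.
\end{thm}

The hypothesis holds for \eqref{loss}, which is a maximum of finitely many polynomials in $\sigma_{-j}$, and for the ex post loss, which is a polynomial. It also holds after subtracting $\min_y\Ls_j(y,\sigma_{-j})$ from either loss. This leaves the $\epsilon$-BNE unchanged and turns $C_j^t$ into the set of $\epsilon$-best responses. The theorem therefore covers both PKL's pseudocode, which bounds the loss, and their verbal description, which uses $\epsilon$-best responses.

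\section{Examples}

Two small games show that our readings of the definitions are needed. Each has two data-players. We write $a$ for a player's own action and $b$ for the opponent's.

\subsection{Revelation With the Ex Post Loss}\label{expost}

Let $\Theta=\A=\A'=\{0,1\}$, $\F(0)=2/3$ and $u^{\G}=\frac14\one[a=\theta]$. In $\G'$, type $0$ receives $\one[a=0]$ and type $1$ receives $\one[a\ne b]$. Assumptions 1--3 hold, and the unique BNE of each game is $a=\theta$. Against truthful equilibrium reports, type $1$ has ex post loss $1/3$ from reporting $(1,1)$ and only $1/4$ from reporting $(0,0)$. So Theorem~\ref{truth} fails for the ex post loss.

\subsection{Deviations on the Boundary}\label{boundary}

Take $\epsilon>0$, one type, and constant payoffs in $\G$. Let $\A'=\{0,1\}$, $u^{\G'}=-a(\epsilon+b)$ and $V=-\hat a_1-\hat a_2$. For every version of the loss above, action $0$ has loss $0$ and action $1$ has loss $\epsilon+\Pr[b=1]$. Start both players at $1$. Action $1$ is then never available, so RFP converges to $(0,0)$. At this limit, deviating to $1$ has loss exactly $\epsilon$ and lowers $V$. So the condition $\Ls_j<\epsilon$ in Definition~\ref{local} cannot be replaced by $\Ls_j\le\epsilon$ or by $-\Ls_j<\epsilon$.

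\section{Conclusion}

The guarantee for RFP is its update rule evaluated in the limit, and it uses only continuity and nonnegativity of the loss. Like PKL's theorem, it is conditional on convergence. We have not addressed their question of which games make RFP converge.

\appendix
\section{Appendix}

\subsection{Proofs of Theorems}\label{proofs}

The three proofs are independent of one another.

\begin{proof}[Proof of Theorem~\ref{truth}]
Consider a data-player whose true type and logged action $(\theta,d)$ have positive probability. By Assumption 1, $\theta$ has zero $\G$-regret. Suppose $\hat\theta$ does too. Following PKL, relabel as $\hat\theta$ the agents of type $\theta$ who play $d$. All actions are unchanged and remain best responses, so the result is a BNE of $\G$ with the same action distribution. By Assumption 2 its type distribution is still $\F$, which forces $\hat\theta=\theta$.

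Hence, whatever the others do, a report has zero loss exactly when it consists of the true type and a best response for that type in $\G'$. Such a report exists and losses are nonnegative, so these are exactly the best responses in the revelation game. Its equilibria are therefore the equilibria of $\G'$ with the true types attached. By Assumption 3 there is exactly one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
We use that computing the size $\alpha(H)$ of a largest independent set in a graph $H$, and deciding satisfiability of a CNF formula, are NP-hard \citep{karp}.

(a) Let $H$ have $n\ge1$ vertices. Take one type, two data points and constant payoffs in $\G$. In $\G'$ each player names a vertex, and both receive $1$ if they agree and $0$ otherwise. Set
\[
V(a,b)=\one[a=b]+n^2\,\one[ab\text{ is an edge of }H].
\]
Either loss equals minus the expected $\G'$-payoff, plus a term that the player cannot affect. So the equilibria of the revelation game are the Nash equilibria $(p,q)$ of $\G'$. These are characterized by
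\[
\supp p\subseteq\argmax q\subseteq\supp q\subseteq\argmax p\subseteq\supp p,
\]
which says that $p$ and $q$ are uniform on a common nonempty set $S$. Then $V(p,q)=1/|S|$ if $S$ is independent, and $V(p,q)>1$ otherwise. The pessimistic bound is thus $1/\alpha(H)$.

(b) Take a CNF formula with $n\ge1$ variables and no empty clause. The types are the variables and a \emph{challenger} $c$. Let $\A=\Theta$ and $u^{\G}=\one[a=\theta]$, and log each action once. Zero loss is always attainable against a pure profile. So a pure profile is an equilibrium exactly when each data-player reports their one feasible type and best responds in $\G'$.

The actions of $\G'$ are the literals, the clauses and \emph{pass}. For a variable $v$, a literal $\ell\in\{v,\neg v\}$, a clause $C$ and an opposing action $b$, set
\begin{align*}
u^{\G'}(\ell,v,b)&=\one[b\text{ is a clause containing }\ell],\\
u^{\G'}(C,c,b)&=\tfrac1{n+1}-\one[b\text{ is a literal of }C],
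\qquad u^{\G'}(\text{pass},c,b)=0.
\end{align*}
All other payoffs are $-1$. In a pure equilibrium each variable therefore plays one of its own literals, and these form an assignment. Against an assignment, a clause with $k$ true literals pays the challenger $\frac1{n+1}-\frac kn$, which is positive exactly when $k=0$.

A satisfying assignment together with \emph{pass} is thus an equilibrium. Against any other assignment, a best-responding challenger names a violated clause, and any variable in that clause gains $1/n$ by switching its literal. So a pure equilibrium exists exactly when the formula is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rfp}]
Fix $j$ and $x\in\supp\sigma_j^*$. Since $x$ has positive limiting frequency, it is chosen in infinitely many rounds. Let $t\to\infty$ through these rounds. In each of them $x$ is available, so
\begin{equation}\label{first}
\Ls_j(x,\sigma_{-j}^*)=\lim\Ls_j(x,\bar\sigma_{-j}^t)\le\epsilon.
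\end{equation}
Any $y$ with $\Ls_j(y,\sigma_{-j}^*)<\epsilon$ is available for all large $t$, by continuity. Since $x$ minimizes $V$ among the available reports,
\begin{equation}\label{second}
V(x,\sigma_{-j}^*)=\lim V(x,\bar\sigma_{-j}^t)\le\lim V(y,\bar\sigma_{-j}^t)=V(y,\sigma_{-j}^*).
\end{equation}
Now average over $x\sim\sigma_j^*$. As losses are nonnegative, \eqref{first} shows that $\sigma^*$ is an $\epsilon$-BNE, and \eqref{second} becomes $V(\sigma^*)\le V(y,\sigma_{-j}^*)$.
\end{proof}

At $\epsilon=0$, PKL break ties without reference to $V$. The proof still applies, because \eqref{first} does not involve $V$ and no $y$ qualifies for \eqref{second}.

\subsection{Infinite Type and Action Spaces}\label{infinite}

Nothing above depends on this subsection. Let $\Theta$, $\A$ and $\A'$ be compact metric spaces, and let the utilities and $V$ be continuous.

\emph{Theorem~\ref{truth}} holds with equilibrium conditions and equality of strategies read almost surely. Zero loss is attainable, so any BNE of the revelation game has zero loss almost surely. Given an open set $B\subseteq\Theta$, relabel each agent whose true type lies in $B$ with their reported type. This again gives a BNE of $\G$ with the same action distribution, so $B$ keeps its mass by Assumption 2. No agent enters $B$, so almost none leaves it. Letting $B$ range over a countable base gives $\hat\theta=\theta$ almost surely. The reported actions then form a BNE of $\G'$. Conversely, a BNE of $\G'$ with the true types attached has zero loss.

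\emph{Theorem~\ref{rfp}} holds for PKL's losses under weak convergence. These losses and $V$ are jointly continuous in $(x,\sigma_{-j})$. Every open neighborhood $U$ of a point $x\in\supp\sigma_j^*$ satisfies $\liminf_t\bar\sigma_j^t(U)\ge\sigma_j^*(U)>0$, so it is visited infinitely often. Choose rounds along which $x_j^{t+1}\to x$, and write $x_j^{t+1}$ for $x$ inside the limits in \eqref{first} and \eqref{second}.

Theorem~\ref{rfp} also holds for bounded measurable utilities and $V$, such as those of auctions, if convergence is in total variation and the regrets are defined by suprema. The losses and $V$ are then continuous in $\sigma_{-j}$ for that norm. The limit $\sigma_j^*$ is carried by the countable set of reports played, so the proof applies unchanged to each of its atoms.

\end{document}
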